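\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zh}{\widehat{Z}}

\title{Asymptotic independence after volatility filtering\\
of heavy-tailed multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before the extremal dependence of financial returns is studied, each series is
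commonly divided by its own fitted GARCH volatility. We determine what this does
to asymptotic independence in GARCH-type models where volatility spills over
between assets. The innovations are assumed to have tails of Pareto order and to
satisfy regularity conditions. We also need a structural condition, which holds,
for instance, with two assets, with spillovers between all pairs, or with equal
tail indices.

Under these assumptions we find the exact order of the residual tails and a
necessary and sufficient condition for residuals to be extreme together. The
condition involves only the spillover graph and the law of the innovations. It is
the same for all GARCH-type filters, including those with fitted parameters in a
compact range. Filtering can produce asymptotic dependence from independent
innovations. It can also produce asymptotic independence when both the returns
and the innovations are asymptotically dependent, however weak the spillover. A
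single filter that pools all the series has neither defect.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper treats two questions. What does a finding of asymptotic independence
mean when it is obtained from filtered returns? Would another filter have led to
another finding?

Risk managers look for assets that seldom suffer extreme moves on the same day.
Lehtomaa and Resnick \cite{LR} detect such assets by estimating and testing the
support of the angular measure, and Wang and Resnick \cite{WR} give further
tests. These methods are designed for iid samples, which daily returns are not.
The usual remedy is \emph{de-GARCHing}: a univariate GARCH model is fitted to each
series, and the analysis is applied to the returns divided by the fitted
volatilities \cite{MF,PRT,HO}. Lehtomaa and Resnick close their paper by warning
that the choice of pre-processing brings in an uncertainty of its own, and they
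leave its effect open. Empirically the effect is substantial. Poon, Rockinger and
Tawn \cite{PRT} found that filtering weakens the extremal dependence between
stock markets.

The theory of residual dependence usually assumes that the fitted volatility
equations are correct, so that the residuals approach the innovations
\cite{CF,Chan}. Univariate equations are incorrect as soon as a shock to one asset
raises the volatility of another. Misspecified filters have been studied in the
high-frequency limit \cite{Nelson}, and the serial extremal dependence that they
leave in one series is used for specification testing in \cite{Hoga}. The
extremes of unfiltered multivariate GARCH returns are the subject of
\cite{Starica,MM,MW}. We know of no earlier result on the asymptotic independence
of residuals from filters that ignore spillovers.

We show that an extreme residual comes from a sequence of shocks that travels
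along a shortest path of the spillover graph and arrives before the filter has
had any warning. Under conditions (A1)--(A4) of Section \ref{sec:routes}, this
gives the order of the residual tails (Theorem \ref{thm:tail}) and a necessary and
sufficient condition for residuals to be extreme together (Theorem
\ref{thm:main}). The same condition governs the usual rank statistic when the
filters are fitted to the sample (Theorem \ref{thm:sample}). So the choice among
univariate GARCH-type filters does not affect the verdict on asymptotic
independence. That verdict, however, may be true of neither the returns nor the
innovations. Theorem \ref{thm:pooled} gives a filter that returns the verdict for
the innovations and requires no fitting.

Some ingredients have known antecedents. The logarithmic factor in the tail of a
product of Pareto variables is classical \cite{JM}, and joint exceedances of
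random products are studied in \cite{JD,EOW}. The idea that a true volatility can
greatly exceed a fitted one only after a run of small innovations appears, for a
single series, in \cite[Lemma 5.1]{BHK}. With spillovers this is no longer so, and
our main technical step, Proposition \ref{prop:upper}, is the bound that replaces
it.

\subsection{Why filtered returns may mislead}

\begin{example}\label{ex:toy}
Let $X_t^{(i)}=\sigma_t^{(i)}Z_t^{(i)}$, $i=1,2$, be stationary with
\[
(\sigma_{t+1}^{(i)})^2=\omega+A(X_t^{(i)})^2+\varepsilon (X_t^{(3-i)})^2
+B(\sigma_t^{(i)})^2,\qquad \omega,A,B,\varepsilon>0 .
\]
Let $Z^{(i)}=W_0+W_i$, where $W_0,W_1,W_2$ are independent Student variables with
$\alpha$ degrees of freedom. The innovations are asymptotically dependent, with
tail dependence coefficient $1/2$. The returns are asymptotically dependent too,
by Proposition \ref{prop:returns}.

Now filter each series separately. A large value of $W_1$ raises the next day's
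volatility of asset 2, and the filter of asset 2 does not see it. The next
residual of asset 2 is then roughly a product of two heavy-tailed variables, and
its tail has order $x^{-\alpha}\log x$. Asset 1 is exposed to $W_2$ in the same
way, but the two filters cannot be caught out on the same day. Corollary
\ref{cor:two} shows that the residuals are asymptotically independent for every
$\varepsilon>0$. The common crash factor $W_0$ has dropped out of the limit.
\end{example}

\subsection{Structure of the paper}

The rest of Section \ref{sec:intro} introduces the models, the filters and the
assumptions. Section \ref{sec:tails} bounds the residuals from both sides by
products of independent variables. Section \ref{sec:ai} proves the criterion for
asymptotic independence and treats pooled filters. Section \ref{sec:examples}
evaluates the criterion in standard models.

\subsection{Basic definitions}

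Components of vectors carry upper indices and time is a lower index. We write
$f\asymp g$ if $f/g$ stays between two positive constants for large arguments.
The letters $c$ and $C$ denote positive constants that may change from line to
line.

For a random vector ${\bf Y}$ and $u>1$, let $q_i(u)$ be the $(1-1/u)$-quantile of
$|Y^{(i)}|$. For a set $I$ of indices, put
\[
\chi_I({\bf Y},u):=u\,\prob\bigl(|Y^{(i)}|>q_i(u)\text{ for all }i\in I\bigr).
\]
The components in $I$ are \emph{jointly extreme} if
$\liminf_{u\to\infty}\chi_I({\bf Y},u)>0$. Two components are
\emph{asymptotically dependent} if they are jointly extreme, and
\emph{asymptotically independent} if $\chi_I({\bf Y},u)\to0$.

Suppose that the vector of absolute values is, after standardization of the
margins, multivariate regularly varying with angular measure $\mathbb S$. Then
$\chi_I$ has a limit, which is positive exactly when $\mathbb S$ charges
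$\{{\bf z}:z^{(i)}>0\text{ for all }i\in I\}$. Two groups of components are then
asymptotically independent exactly when all pairs across the groups are
\cite[Theorem 3.1]{LR}.

\subsection{Volatility models and filters}

Fix a directed graph on the assets $\{1,\dots,N\}$ that contains all loops
$i\to i$. If $k\to i$, then $k$ is a \emph{parent} of $i$. Let $d(k,i)$ be the
length of a shortest path from $k$ to $i$, with $d(i,i)=0$. The \emph{ancestors}
of $i$ form the set $\An(i):=\{k:d(k,i)<\infty\}$.

Let $(\F_t)_{t\in\mathbb Z}$ be a filtration. The \emph{innovations} ${\bf Z}_t$
are copies of a random vector ${\bf Z}$ in $\mathbb R^N$, and ${\bf Z}_t$ is
$\F_t$-measurable and independent of $\F_{t-1}$. The volatilities
$\sigma_t^{(i)}$ are $\F_{t-1}$-measurable, and the \emph{returns} are
$X_t^{(i)}:=\sigma_t^{(i)}Z_t^{(i)}$. Put
\[
\xi_t^{(k)}:=1\vee|Z_t^{(k)}|,\qquad
\mu_t:=1\vee\max_l\frac1{|Z_t^{(l)}|},\qquad\text{so that}\quad
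|Z_t^{(k)}|\ge\frac{\xi_t^{(k)}}{\mu_t}.
\]

\begin{definition}[Spillover model]\label{def:model}
The returns follow a \emph{spillover model} if
$(\boldsymbol\sigma_t,{\bf Z}_t)$ is stationary, each $\sigma_t^{(i)}$ has a
finite moment of some positive order, and there is $K\ge1$ such that
$\sigma_t^{(i)}\ge1/K$ and
\begin{equation}\label{eq:model}
\frac1K\Bigl(\sigma_t^{(i)}\vee\max_{k\to i}|X_t^{(k)}|\Bigr)
\le\sigma_{t+1}^{(i)}\le K\max_{k\to i}\sigma_t^{(k)}\xi_t^{(k)}.
\end{equation}
\end{definition}

A spillover model is assumed throughout. The main example is the extended
constant correlation GARCH model \cite{Jeantheau},
\begin{equation}\label{eq:eccc}
(\sigma_{t+1}^{(i)})^2=\omega_i+\sum_kA_{ik}(X_t^{(k)})^2
+\sum_kB_{ik}(\sigma_t^{(k)})^2 .
\end{equation}
Here the coefficients are non-negative, $\omega_i,A_{ii},B_{ii}>0$, and $B_{ik}=0$
whenever $A_{ik}=0$. The edge $k\to i$ is present when $A_{ik}>0$. If ${\bf Z}$
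has a moment of positive order and the top Lyapunov exponent is negative, then
there is a stationary solution with a moment of positive order; see \cite{FZ}.
Threshold and power versions of \eqref{eq:eccc} also satisfy \eqref{eq:model},
provided returns of both signs have positive coefficients on each edge.

\begin{definition}[Univariate filter]\label{def:filter}
Positive random variables $g_t^{(i)}$ form a \emph{univariate filter} if
\begin{equation}\label{eq:filter}
\frac1K\bigl(g_t^{(i)}\vee|X_t^{(i)}|\bigr)\le g_{t+1}^{(i)}
\le K\bigl(g_t^{(i)}\vee|X_t^{(i)}|\bigr)
\end{equation}
and $g_t^{(i)}\le\bar g_t$, where $\bar g_t$ is finite, $\F_{t-1}$-measurable and
has the same law for all $t$. The \emph{residuals} are
$\Zh_t^{(i)}:=X_t^{(i)}/g_t^{(i)}$.
\end{definition}

Enlarging $K$ if necessary, we use one constant in all definitions. The main
example is the GARCH$(1,1)$ filter
\begin{equation}\label{eq:garchfilter}
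g_{t+1}^2=w+aX_t^2+bg_t^2,\qquad (w,a,b)\in[0,\infty)\times(0,\infty)\times(0,1),
\end{equation}
run from the infinite past. The case $w=0$ includes exponentially weighted moving
averages. We do not require $g_t^{(i)}$ to be adapted. So $(w,a,b)$ may be chosen
from a compact set, separately for each asset, by any rule that uses the whole
sample. The filter with the largest parameter values provides $\bar g_t$.

\subsection{Surprise ratios and routes}\label{sec:routes}

A shock to asset $k$ reaches the volatility of asset $i$ after $d(k,i)$ days. It
surprises the filter of $i$ only insofar as it exceeds simultaneous shocks to
assets nearer to $i$, since those arrive earlier.

\begin{definition}\label{def:routes}
Put $L_{i0}:=1$ and $L_{ip}:=\max\{\xi^{(l)}:d(l,i)<p\}$ for $p\ge1$. For
$k\in\An(i)$, the \emph{surprise ratio} and its index are
\[
J_{ik}:=\frac{\xi^{(k)}}{L_{i,d(k,i)}},\qquad
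\beta_{ik}:=\sup\{s\ge0:\ex J_{ik}^s<\infty\}.
\]
We write $L_{ip}(t)$ and $J_{ik}(t)$ for the values computed from ${\bf Z}_t$. Let
$\beta_i:=\min_{k\in\An(i)}\beta_{ik}$, and call $k$ \emph{critical} for $i$ if
$\beta_{ik}=\beta_i$.

A \emph{route} to $i$ is a sequence $\pi=(k_0,\dots,k_e)$, $e\ge0$, with $k_0=i$,
$k_p\to k_{p-1}$ and $d(k_p,i)=p$. Its \emph{critical lags} form the set
$\Lambda(\pi):=\{p:k_p\text{ is critical for }i\}$. Let
$m_i:=\max_\pi\#\Lambda(\pi)\ge1$. A route that attains this maximum is
\emph{dominant}.
\end{definition}

Let $I$ be the set of assets under study. We use the following conditions.
\begin{enumerate}
\item[(A1)] For every $k$ there is $\alpha_k\in(0,\infty)$ with
$\prob(|Z^{(k)}|>x)\asymp x^{-\alpha_k}$.
\item[(A2)] There is $\gamma>0$ such that
$\prob(|Z^{(l)}|\le\varepsilon\mid\xi^{(1)},\dots,\xi^{(N)})\le K\varepsilon^\gamma$
almost surely, for every $l$ and every $\varepsilon\in(0,1)$.
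\item[(A3)] If $k$ is critical for $i\in I$, then
$\prob(J_{ik}>x)\asymp x^{-\beta_i}$. If $k_i$ is critical for $i$ and $d(k_i,i)$
is the same for all $i\in I$, then
$u\,\prob(\min_{i\in I}J_{ik_i}^{\beta_i}>u)$ either tends to $0$ or has a
positive lower limit as $u\to\infty$.
\item[(A4)] For each $i\in I$, either (a) $\beta_i=\min_{k\in\An(i)}\alpha_k$, or
(b) every ancestor of $i$ is a parent of $i$.
\end{enumerate}
Conditions (A1)--(A3) are regularity conditions. They are checked for Student
copulas and factor models in Section \ref{sec:examples}. Since
$\beta_{ik}\ge\alpha_k$ and $\beta_{ii}=\alpha_i$, alternative (A4)(a) holds on
every graph when the tail indices are equal. Alternative (A4)(b) holds for any
indices when $N=2$ or when the graph is complete. Remark \ref{rem:sharp} shows
what can go wrong without (A4).

By (A2), given $(\xi^{(k)})_k$, the variable $\mu$ is stochastically smaller than
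a variable $\mu'$ that is independent of ${\bf Z}$ and has
\begin{equation}\label{eq:muprime}
\prob(\mu'>v)=\min(1,NKv^{-\gamma}).
\end{equation}
In particular, $\mu<\infty$ almost surely.

\section{Tails of the residuals}\label{sec:tails}

\subsection{Two auxiliary results}

Put $\lambda_m(x):=x^{-1}(\log x)^{m-1}$. The first lemma collects standard facts
about products in the form that we need.

\begin{lemma}\label{lem:prod}
Let $R,T_1,\dots,T_m$, $m\ge1$, be independent and non-negative, with
$\ex R<\infty$.
\begin{enumerate}[(a)]
\item If $\prob(T_p>u)\le C_p/u$ for all $p$ and all $u>0$, then
\[
\limsup_{x\to\infty}\frac{\prob(RT_1\cdots T_m>x)}{\lambda_m(x)}
\le C_1\cdots C_m\,\ex R .
\]
If one or more of the $T_p$ are left out, the probability is $o(\lambda_m(x))$.
\item If in addition $\prob(T_1>u)=o(1/u)$, then
$\prob(RT_1\cdots T_m>x)=o(\lambda_m(x))$.
\item If $\liminf u\,\prob(T_p>u)>0$ for all $p$, then
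$\prob(T_1\cdots T_m>x)\ge c\lambda_m(x)$ for large $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_m$ be independent with $\prob(P_p>y)=1/y$ for $y\ge1$. The
logarithm of their product has a gamma law, so
\begin{equation}\label{eq:gamma}
\prob(P_1\cdots P_m>y)=\frac1y\sum_{j<m}\frac{(\log y)^j}{j!},\qquad y\ge1 .
\end{equation}
Hence this probability is at most $y^{-1}(1+\log^+y)^{m-1}$ for all $y>0$.

In (a), $T_p$ is stochastically smaller than $C_pP_p$. With
$R'=C_1\cdots C_mR$, the probability is at most
$x^{-1}\ex[R'(1+\log^+(x/R'))^{m-1};R'>0]$, and dominated convergence gives the
bound. With fewer factors the probability is $O(\lambda_j(x))$ for some
$1\le j<m$, or $o(1/x)$ if only $R$ remains.

For (b), fix $\varepsilon>0$ and choose $M$ so that
$\prob(T_1\one(T_1>M)>u)\le\varepsilon/u$ for all $u>0$. Apply the first part of
(a) on $\{T_1>M\}$ and the second part on $\{T_1\le M\}$.

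In (c), $T_p$ is stochastically larger than $P_p$ times an independent indicator
with positive mean. So \eqref{eq:gamma} applies.
\end{proof}

The second lemma will control the remote past. It looks back to the most recent
block of days on which no innovation was very small.

\begin{lemma}\label{lem:block}
Assume (A2). Let $Y_t\ge1$ be a fixed function of ${\bf Z}_t$ with
$\ex Y_t^s<\infty$ for all $s<\beta$, and let $D\ge1$ be an integer. Then
\begin{equation}\label{eq:H}
H_t:=\inf_{n\ge1}\ \prod_{q=0}^{nD-1}(K^2Y_{t-q})\prod_{q=(n-1)D}^{nD-1}\mu_{t-q}
\end{equation}
has $\ex H_t^s<\infty$ for all $0<s<\beta$.
\end{lemma}

\begin{proof}
Let $V_n$ and $W_n$ be the products of $K^2Y_{t-q}$ and of $\mu_{t-q}$,
respectively, over $(n-1)D\le q<nD$. The pairs $(V_n,W_n)$ are iid and
$\ex V_1^s<\infty$. Choose $M$ so large that $\rho:=\ex[V_1^s;W_1>M]<1$. Let
$\tau$ be the first $n$ with $W_n\le M$. Then $H_t\le MV_1\cdots V_\tau$, and so
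$\ex H_t^s\le M^s\,\ex V_1^s\sum_{n\ge1}\rho^{n-1}<\infty$.
\end{proof}

\subsection{An upper bound by independent factors}

We work at time $0$. By stationarity, the bounds hold at every time with the same
constants.

\begin{proposition}\label{prop:upper}
Assume (A1), (A2) and (A4) for $I=\{i\}$. There are $\theta,\delta\in(0,1]$, with
$\theta\beta_i<\gamma$, and with $\delta=1$ unless (A4)(a) holds, such that for
every univariate filter
\begin{equation}\label{eq:upper}
|\Zh_0^{(i)}|^{\beta_i}\le\max_\pi U_\pi,\qquad
U_\pi:=R_\pi\prod_{p=0}^eT_{\pi,p},\qquad
T_{\pi,p}:=\Bigl(\frac{\mu_{-p}^\theta\,\xi_{-p}^{(k_p)}}{L_{ip}(-p)^\delta}\Bigr)^{\beta_i}.
\end{equation}
The maximum is over all routes $\pi=(k_0,\dots,k_e)$ to $i$. The variable $R_\pi$
is integrable, $\F_{-e-1}$-measurable and does not depend on the filter.
\end{proposition}

\begin{proof}
Write $g=g^{(i)}$ and $\beta=\beta_i$, and fix $\theta\in(0,1)$ with
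$\theta\beta<\gamma$. In each of the two cases below we choose a function
$Y_t\ge1$ of $(\xi_t^{(k)})_k$ that has all moments of order below $\beta$, and we
define $H_t$ by \eqref{eq:H}. Then
\begin{equation}\label{eq:G}
G_t:=\mu_t^\theta\,(Y_tH_{t-1})^{1-\theta}
\quad\text{has a finite moment of some order }s>\beta .
\end{equation}
Indeed, take $s>\beta$ with $\theta s<\gamma$ and $(1-\theta)s<\beta$. Then use
\eqref{eq:muprime}, Lemma \ref{lem:block} and the independence of $H_{t-1}$ and
${\bf Z}_t$.

\medskip\noindent\underline{Case (a).}
Take $Y_t=\max_{k\in\An(i)}\xi_t^{(k)}$ and $D=N$. The moment condition on $Y_t$
holds by (A1) and (A4)(a).

We first record how a shock reaches the filter. If $d:=d(l,i)<p$, then
\begin{equation}\label{eq:transmit}
g_0\ge\frac{K^{-p}\,\sigma_{-p}^{(l)}\xi_{-p}^{(l)}}{\mu_{-p}\mu_{-p+1}\cdots\mu_{-p+d}}.
\end{equation}
To see this, start from
$|X_{-p}^{(l)}|\ge\sigma_{-p}^{(l)}\xi_{-p}^{(l)}/\mu_{-p}$. By \eqref{eq:model},
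each edge $k\to k'$ gives $|X_{t+1}^{(k')}|\ge|X_t^{(k)}|/(K\mu_{t+1})$. Following
a shortest path from $l$ to $i$ bounds $|X_{-p+d}^{(i)}|$ from below. Finally,
$g_0\ge K^{-(p-d)}|X_{-p+d}^{(i)}|$ by \eqref{eq:filter}, because $p-d\ge1$.

Next we trace the volatility backwards. Put $k_0=i$. Given $k_p$, let $k_{p+1}$ be
a parent $k$ of $k_p$ that maximizes $\sigma_{-p-1}^{(k)}\xi_{-p-1}^{(k)}$. With
$\zeta_p:=\xi_{-p}^{(k_p)}$ and $M_p:=\sigma_{-p}^{(k_p)}\zeta_p$, the upper bound
in \eqref{eq:model} gives
\begin{equation}\label{eq:back}
M_p\le K\zeta_pM_{p+1}.
\end{equation}
Let $r$ be the first $p$ with $d(k_p,i)<p$. Then $1\le r\le N$, the sequence
$\pi=(k_0,\dots,k_{r-1})$ is a route, and
\begin{equation}\label{eq:Q}
|\Zh_0^{(i)}|\le M_0/g_0\le K^r\zeta_0\cdots\zeta_{r-1}\,Q,\qquad Q:=M_r/g_0 .
\end{equation}
We bound $Q$ in three ways. Put $\Xi:=\mu_{-1}\cdots\mu_{-r}$. First,
\eqref{eq:transmit} with $l=k_r$ and $p=r$ gives
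\begin{equation}\label{eq:Q1}
Q\le K^r\,\Xi .
\end{equation}
Second, let $p=r+nN$ with $n\ge1$. By \eqref{eq:back},
$M_r\le K^{nN}Y_{-r}\cdots Y_{-p+1}M_p$. Since $d(k_p,i)\le N-1$,
\eqref{eq:transmit} gives $M_p/g_0\le K^p\mu_{-p}\cdots\mu_{-p+N-1}$. Taking the
infimum over $n$,
\begin{equation}\label{eq:Q2}
Q\le K^r\,Y_{-r}H_{-r-1}.
\end{equation}
Third, \eqref{eq:transmit} and $\sigma\ge1/K$ give
$g_0\ge K^{-N-1}L_{ip}(-p)/\Xi$ for $1\le p\le r$. With
$M_t^*:=\max_k\sigma_t^{(k)}\xi_t^{(k)}$, it follows that
\begin{equation}\label{eq:Q3}
Q\le K^{N+1}\,\Xi\,M_{-r}^*\prod_{p=0}^{r-1}L_{ip}(-p)^{-1/N}.
\end{equation}
Let $0<\eta<\theta$, and take the geometric mean of \eqref{eq:Q1}, \eqref{eq:Q2}
and \eqref{eq:Q3} with weights $\theta-\eta$, $1-\theta$ and $\eta$. This gives
\[
Q\le C\,G_{-r}\,(M_{-r}^*)^\eta\prod_{p=0}^{r-1}\mu_{-p}^\theta\,L_{ip}(-p)^{-\eta/N}.
\]
The variable $M_t^*$ has a moment of positive order. By \eqref{eq:G} and
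H\"older's inequality, $G_t(M_t^*)^\eta$ has a finite moment of order $\beta$ if
$\eta$ is small. For a route of length $e$, let $R_\pi$ be a suitable constant
times $(G_{-e-1}(M_{-e-1}^*)^\eta)^\beta$. Then \eqref{eq:Q} gives
\eqref{eq:upper} with $\delta=\eta/N$.

\medskip\noindent\underline{Case (b).}
Take $Y_t=\max_{k\in\An(i)}\xi_t^{(k)}/\xi_t^{(i)}$ and $D=2$. Now $Y_t$ is the
largest of $1$ and the ratios $J_{ik}(t)$, $k\ne i$, so the moment condition holds
by the definition of $\beta$. Put
\[
\Sigma_t:=\max_{k\in\An(i)}\sigma_t^{(k)},\qquad
h_t:=\sigma_t^{(i)}\wedge g_t,\qquad y_t:=\Sigma_t/h_t .
\]
Parents of ancestors are ancestors, so \eqref{eq:model} and \eqref{eq:filter} give
\[
\Sigma_{t+1}\le K\Sigma_tY_t\xi_t^{(i)},\qquad
h_{t+1}\ge K^{-1}\bigl(h_t\vee|X_t^{(i)}|\bigr)\ge K^{-1}h_t\xi_t^{(i)}.
\]
Since every ancestor of $i$ is a parent, \eqref{eq:model} also gives
$\sigma_t^{(i)}\ge K^{-2}\Sigma_t/\mu_{t-1}$. Hence
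$h_{t+1}\ge K^{-1}|X_t^{(i)}|\ge K^{-3}\Sigma_t\xi_t^{(i)}/(\mu_t\mu_{t-1})$.
We have shown that
\begin{equation}\label{eq:y}
y_{t+1}\le K^2Y_t\,y_t\qquad\text{and}\qquad y_{t+1}\le K^4Y_t\,\mu_t\mu_{t-1}.
\end{equation}
Starting from $y_{-2}$, apply the first inequality $2n-2$ times and then the
second once. Taking the infimum over $n$ gives $y_{-2}\le H_{-3}$. So $y_0$ is at
most $K^4Y_{-1}Y_{-2}H_{-3}$, and it is also at most $K^4Y_{-1}\mu_{-1}\mu_{-2}$.
The geometric mean with weights $1-\theta$ and $\theta$ gives
\[
|\Zh_0^{(i)}|\le\xi_0^{(i)}y_0\le K^4\,\xi_0^{(i)}\,Y_{-1}\,\mu_{-1}^\theta\,G_{-2}.
\]
If $Y_{-1}=J_{ik}(-1)$ with $k\ne i$, use the route $(i,k)$ and
$R_\pi=(K^4G_{-2})^\beta$. Otherwise $Y_{-1}=1$, and we use the route $(i)$ and
$R_\pi=(K^4\mu_{-1}^\theta G_{-2})^\beta$. This proves \eqref{eq:upper} with
$\delta=1$.
\end{proof}

The factors $T_{\pi,p}$ are somewhat larger than the corresponding powers of the
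surprise ratios, but they have the same extremal behavior.

\begin{lemma}\label{lem:T}
Assume (A1)--(A4), and let $\pi$ be a route to some $i\in I$.
\begin{enumerate}[(a)]
\item If $p\notin\Lambda(\pi)$, then $\ex T_{\pi,p}<\infty$.
\item If $p\in\Lambda(\pi)$, then $\prob(T_{\pi,p}>u)\le C/u$ for all $u>0$.
\item For each $i\in I$, let $\pi_i$ be a route to $i$ whose node $k_i$ at lag $p$
is critical. If $\prob(\min_iJ_{ik_i}^{\beta_i}>u)=o(1/u)$, then
$\prob(\min_iT_{\pi_i,p}>u)=o(1/u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be the node of $\pi$ at lag $p$. Write
$T_{\pi,p}=(\mu^\theta\tilde J)^{\beta_i}$, where
$\tilde J=J_{ik}^\delta(\xi^{(k)})^{1-\delta}\le\xi^{(k)}$ is a function of
$(\xi^{(l)})_l$. If $\delta<1$, then $\alpha_k\ge\beta_i$ by (A4)(a).

(a) The ratio $J_{ik}$ has a moment of order above $\beta_i$. If $\delta<1$, then
$\xi^{(k)}$ has all moments of order below $\beta_i$, and H\"older's inequality
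applies. In either case $\ex\tilde J^{\beta_i}<\infty$. Now use
\eqref{eq:muprime}.

(b) We have $\prob(\tilde J^{\beta_i}>u)\le C/u$, by (A3) if $\delta=1$ and by
(A1) otherwise. By \eqref{eq:muprime}, for every $M\ge0$,
\begin{equation}\label{eq:mucut}
\prob(T_{\pi,p}>u,\ \mu>M)\le\frac Cu\,\ex\bigl[(\mu')^{\theta\beta_i};\mu'>M\bigr].
\end{equation}
Take $M=0$.

(c) If the exponent $\delta$ belonging to $i$ is less than $1$, the same argument
with $\xi^{(k_i)}$ in place of $\tilde J$ gives
$\prob(T_{\pi_i,p}>u,\ L_{ip}>M)\le CM^{-\delta\beta_i}/u$. By this and
\eqref{eq:mucut}, we may restrict to the event that $\mu$ and all these $L_{ip}$
are at most $M$, at a cost of $\varepsilon_M/u$, where $\varepsilon_M\to0$ as
$M\to\infty$. On that event $T_{\pi_i,p}\le C_MJ_{ik_i}^{\beta_i}$ for all
$i\in I$. Let $u\to\infty$ and then $M\to\infty$.
\end{proof}

Absorbing the non-critical factors into $R_\pi$, we can therefore write
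\begin{equation}\label{eq:U}
U_\pi=R_\pi'\prod_{p\in\Lambda(\pi)}T_{\pi,p},\qquad \ex R_\pi'<\infty .
\end{equation}
For a finite set $\Lambda$ of lags, let $\mathcal H_\Lambda$ be the $\sigma$-field
generated by $\F_{-n-1}$ and the ${\bf Z}_{-p}$ with $0\le p\le n$ and
$p\notin\Lambda$, where $n=\max\Lambda$. Put $\mathcal H_\emptyset:=\F_0$. Then
$\mathcal H_\Lambda$ is independent of $({\bf Z}_{-p})_{p\in\Lambda}$, and
$R_\pi'$ is $\mathcal H_{\Lambda(\pi)}$-measurable.

\subsection{A matching lower bound}

For $M\ge1$ and a set $\Lambda\subset\{0,\dots,N\}$, define the events
\begin{align*}
E_t&:=\bigl\{\bar g_{t-N}\le M\text{ and }\sigma_{t-N}^{(l)}\le M\text{ for all }l\bigr\}
\in\F_{t-N-1},\\
F_t&:=\bigl\{1/M\le|Z_{t-p}^{(l)}|\le M\text{ for all }l\text{ and all }
p\in\{0,\dots,N\}\setminus\Lambda\bigr\}.
\end{align*}
Under (A2), their probabilities tend to $1$ as $M\to\infty$, uniformly in $t$.

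\begin{proposition}\label{prop:lower}
Let $\pi=(k_0,\dots,k_e)$ be a route to $i$ and let $\Lambda=\Lambda(\pi)$. There
is $c_M>0$ such that, for every univariate filter,
\[
|\Zh_0^{(i)}|\ge c_M\,\one(E_0)\,\one(F_0)
\prod_{p\in\Lambda}J_{ik_p}(-p)\,\one\bigl(J_{ik_p}(-p)>1\bigr).
\]
The factors on the right are independent.
\end{proposition}

\begin{proof}
For $p\ge0$, let $V_p$ be the largest of $g_{-p}^{(i)}$ and the
$\sigma_{-p}^{(l)}$ with $d(l,i)<p$. Every parent $k$ of a node $l$ with
$d(l,i)<p-1$ has $d(k,i)<p$. So \eqref{eq:model} and \eqref{eq:filter} give
$V_{p-1}\le KV_pL_{ip}(-p)$ for $p\ge1$. On $E_0$ we have $V_N\le M$. This proves
the first of the bounds
\[
g_0^{(i)}\le K^NM\prod_{p=1}^NL_{ip}(-p),\qquad
|X_0^{(i)}|\ge K^{-e-1}\prod_{p=0}^e|Z_{-p}^{(k_p)}| .
\]
The second follows by using \eqref{eq:model} along $\pi$. On $F_0$, all factors
with $p\notin\Lambda$ lie in $[1/M,M]$. If $p\in\Lambda$ and $J_{ik_p}(-p)>1$,
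then $|Z_{-p}^{(k_p)}|=\xi_{-p}^{(k_p)}$. Divide the second bound by the first.
\end{proof}

\begin{theorem}[Order of the residual tails]\label{thm:tail}
In a spillover model, assume (A1)--(A4) for $I=\{i\}$. Then for every univariate
filter
\[
\prob\bigl(|\Zh_t^{(i)}|>x\bigr)\asymp x^{-\beta_i}(\log x)^{m_i-1}.
\]
The bounds are uniform in $t$ and over all filters with the same $K$ and $\bar g$.
\end{theorem}

\begin{proof}
There are finitely many routes, and each has at most $m_i$ critical lags. By
\eqref{eq:upper}, \eqref{eq:U}, Lemma \ref{lem:T}(b) and Lemma \ref{lem:prod}(a),
$\prob(|\Zh_t^{(i)}|^{\beta_i}>x)=O(\lambda_{m_i}(x))$. For the lower bound, apply
Proposition \ref{prop:lower} to a dominant route, and use (A3) and Lemma
\ref{lem:prod}(c).
\end{proof}

\begin{remark}\label{rem:sharp}
Condition (A4) cannot be dropped from Theorem \ref{thm:tail}. Take the path
$4\to3\to2\to1$, the model \eqref{eq:eccc} with small coefficients, and
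${\bf Z}=(\sqrt W,\sqrt{W'},W',W)$, where $W,W'$ are independent with tail $1/x$
on $[1,\infty)$. Conditions (A1)--(A3) hold for $I=\{1\}$, and all four surprise
ratios have tails of order $x^{-2}$. So $\beta_1=2$. Suppose that the volatilities
and $\bar g$ are bounded at time $-3$, that $W_{-3}$ and $W'_{-2}$ lie in
$[s,2s]$, and that the other values of $W,W'$ at times $-3,\dots,0$ are at most
$2$. This event has probability at least $cs^{-2}$. On it, \eqref{eq:model} gives
$|X_t^{(1)}|\le C\sqrt s$ for $t=-3,-2,-1$, and $|X_0^{(1)}|\ge cs^2$. Hence
$|\Zh_0^{(1)}|\ge cs^{3/2}$, and $\prob(|\Zh_0^{(1)}|>x)\ge cx^{-4/3}$ for large
$x$.
\end{remark}

\section{Asymptotic independence}\label{sec:ai}

\subsection{The criterion for univariate filters}

\begin{definition}\label{def:linked}
A set $I$ of assets is \emph{linked} if there are dominant routes
$\pi_i=(k_{i0},k_{i1},\dots)$ to the assets $i\in I$ such that
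\begin{enumerate}[(i)]
\item all the routes have the same set $\Lambda$ of critical lags, and
\item for each $p\in\Lambda$, the surprise ratios $J_{ik_{ip}}$, $i\in I$, are
jointly extreme.
\end{enumerate}
\end{definition}

This property depends only on the graph and on the law of one innovation vector.

\begin{theorem}[Joint extremes of the residuals]\label{thm:main}
In a spillover model, assume (A1)--(A4) for a set $I$ of assets. Let
$\widehat{\bf Z}_t$ be the residuals of any univariate filter. If $I$ is linked,
then the residuals in $I$ are jointly extreme. If $I$ is not linked, then
$\chi_I(\widehat{\bf Z}_t,u)\to0$ as $u\to\infty$. In particular, two residuals
are asymptotically independent if and only if the two assets are not linked.
\end{theorem}

\begin{proof}
Put $x_i(u):=u(\log u)^{m_i-1}$, so that
$\lambda_{m_i}(ax_i(u))\sim1/(au)$ for each fixed $a>0$. By Theorem
\ref{thm:tail}, the quantiles of $|\Zh_t^{(i)}|$ satisfy
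$q_i(u)^{\beta_i}\asymp x_i(u)$.

Suppose that $I$ is linked. Then all $m_i$ equal $m:=\#\Lambda$, and all $x_i$ are
the same function. For $p\in\Lambda$, let $S_p(t)$ equal
$\min_iJ_{ik_{ip}}(t)^{\beta_i}$ when this minimum exceeds $1$, and $0$ otherwise.
By (ii) and (A3), $\liminf u\,\prob(S_p(t)>u)>0$. Proposition \ref{prop:lower}
gives
\begin{equation}\label{eq:jointlower}
\min_{i\in I}|\Zh_t^{(i)}|^{\beta_i}\ge c_M\,\one(E_t)\,\one(F_t)
\prod_{p\in\Lambda}S_p(t-p).
\end{equation}
By Lemma \ref{lem:prod}(c), the right side exceeds $ax_i(u)$ with probability at
least $c/(au)$ for large $u$. This proves the first claim.

Suppose that $I$ is not linked. By \eqref{eq:upper}, it suffices to show that for
every choice of routes $\pi_i$ and every $a>0$,
\begin{equation}\label{eq:jointupper}
\prob\bigl(U_{\pi_i}>ax_i(u)\text{ for all }i\in I\bigr)=o(1/u).
\end{equation}
If some $\pi_i$ is not dominant, this follows from \eqref{eq:U} and the second
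part of Lemma \ref{lem:prod}(a). So let all the routes be dominant. Then (i) or
(ii) fails.

If (i) fails, there are $i,j\in I$ and $p\in\Lambda(\pi_i)\setminus\Lambda(\pi_j)$.
For every $M$, the probability in \eqref{eq:jointupper} is at most
\[
\prob\bigl(U_{\pi_i}>ax_i(u),\ T_{\pi_i,p}\le M\bigr)
+\prob\bigl(U_{\pi_j}>ax_j(u),\ T_{\pi_i,p}>M\bigr).
\]
The first term is $o(1/u)$, because one of the $m_i$ critical factors is bounded.
In the second term, $R_{\pi_j}'\one(T_{\pi_i,p}>M)$ is
$\mathcal H_{\Lambda(\pi_j)}$-measurable, because $p\notin\Lambda(\pi_j)$. It is
therefore independent of the critical factors of $U_{\pi_j}$. By Lemma
\ref{lem:prod}(a), the upper limit of $u$ times the second term is at most
$(C/a)\,\ex[R_{\pi_j}';T_{\pi_i,p}>M]$. This tends to $0$ as $M\to\infty$.

Finally, suppose that (i) holds and (ii) fails at a lag $p\in\Lambda$. By (A3) and
Lemma \ref{lem:T}(c), $\prob(\min_iT_{\pi_i,p}>u)=o(1/u)$. Considering an index
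$i$ that attains this minimum, we see that
\[
\min_{i\in I}U_{\pi_i}\le\Bigl(\max_{i\in I}R_{\pi_i}'\Bigr)
\Bigl(\min_{i\in I}T_{\pi_i,p}\Bigr)
\prod_{q\in\Lambda\setminus\{p\}}\max_{i\in I}T_{\pi_i,q}.
\]
The factors on the right are independent. The first is integrable, and the others
have tails $O(1/u)$. Lemma \ref{lem:prod}(b) gives \eqref{eq:jointupper}.
\end{proof}

\begin{corollary}\label{cor:equal}
Assume (A1)--(A3), with all $\alpha_k$ equal. If the residuals in $I$ from a
univariate filter are jointly extreme, then so are the innovations in $I$.
\end{corollary}

\begin{proof}
Condition (A4)(a) holds, and lag $0$ is critical on every route. At that lag the
surprise ratios are $J_{ii}=\xi^{(i)}$.
\end{proof}

With equal tail indices, filtering can thus lose asymptotic dependence but cannot
create it. For a risk manager this is the unsafe direction.

\subsection{Rank statistics of fitted residuals}

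Given residuals at times $1,\dots,n$, let $\hat q_i$ be the $(k+1)$st largest of
$|\Zh_1^{(i)}|,\dots,|\Zh_n^{(i)}|$. The empirical version of $\chi_I$ is the rank
statistic
\[
\hat\chi_I:=\frac1k\,\#\bigl\{1\le t\le n:|\Zh_t^{(i)}|>\hat q_i
\text{ for all }i\in I\bigr\}.
\]
The next result needs neither a mixing condition nor convergence of the fitted
parameters.

\begin{theorem}\label{thm:sample}
In a spillover model, assume (A1)--(A4) for $I$. Let $k=k(n)\to\infty$ and
$k/n\to0$. For each $n$, use any univariate filter, with $K$ and $\bar g$ not
depending on $n$. If $I$ is not linked, then $\hat\chi_I\to0$ in probability. If
$I$ is linked, then
$\lim_{c\downarrow0}\liminf_{n\to\infty}\prob(\hat\chi_I>c)=1$.
\end{theorem}

\begin{proof}
Put $u=n/k$ and fix $\varepsilon\in(0,1)$. Let $I'$ be a one-point subset of $I$,
or $I$ itself if it is linked. In both cases \eqref{eq:jointlower} holds for $I'$.
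We claim that there is $c>0$ such that, for each fixed $a>0$,
\begin{equation}\label{eq:count}
\#\bigl\{t\le n:|\Zh_t^{(i)}|^{\beta_i}>ax_i(u)\text{ for all }i\in I'\bigr\}\ge ck/a
\end{equation}
with probability at least $1-\varepsilon-o(1)$.

Choose $M$ with $\prob(E_t)\ge1-\varepsilon/2$ and $\prob(F_t)>0$. By Markov's
inequality, at least $n/2$ of $E_1,\dots,E_n$ occur with probability at least
$1-\varepsilon$. Let $F_t'$ be the event that $F_t$ occurs and
$c_M\prod_pS_p(t-p)>ax_i(u)$. Its probability $p_n$ does not depend on $t$. By
Lemma \ref{lem:prod}(c), $p_n\ge4c/(au)$ for large $n$, with $c$ not depending on
$a$. The variable $\one(E_t)(\one(F_t')-p_n)$ is $\F_t$-measurable and has
conditional mean zero given $\F_{t-N-1}$. So two such variables at distance more
than $N$ are uncorrelated, and their sum over $t\le n$ has variance at most
$(2N+1)np_n$. Since $np_n\to\infty$, the sum exceeds $-np_n/4$ with probability
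tending to $1$. When both events occur, at least $np_n/4\ge ck/a$ of the events
$E_t\cap F_t'$ occur. This proves the claim.

Suppose that $I$ is not linked. Apply \eqref{eq:count} to each $\{i\}$, with $a$
so small that $c/a>2$. With probability at least $1-N\varepsilon-o(1)$, we get
$\hat q_i^{\beta_i}>ax_i(u)$ for all $i\in I$. In that case $k\hat\chi_I$ is at
most the number of $t\le n$ with $|\Zh_t^{(i)}|^{\beta_i}>ax_i(u)$ for all
$i\in I$. By \eqref{eq:upper} and \eqref{eq:jointupper}, this number has mean
$o(k)$.

Suppose that $I$ is linked. Theorem \ref{thm:tail} and Markov's inequality give
$\limsup_n\prob(\hat q_i^{\beta_i}>ax_i(u))\le C/a$. Choose $a$ with
$NC/a<\varepsilon$. Then \eqref{eq:count} for $I$ gives $\hat\chi_I\ge c/a$ with
probability at least $1-2\varepsilon-o(1)$.
\end{proof}

\subsection{Unfiltered returns and pooled filters}

For comparison, the unfiltered returns of assets that influence each other are
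always extreme together.

\begin{proposition}\label{prop:returns}
In a spillover model with (A1) and (A2), suppose that the assets in $I$ are all
ancestors of each other. Then their returns are jointly extreme.
\end{proposition}

\begin{proof}
Let $x$ be the largest of the $(1-1/u)$-quantiles of $|X_0^{(i)}|$, $i\in I$, and
let it belong to asset $j$. By \eqref{eq:model} and stationarity,
$\prob(\sigma_{-N}^{(j)}\ge x/K)\ge\prob(|X_0^{(j)}|\ge x)\ge1/u$. Fix $M$ with
$\prob(\mu\le M)>0$. Consider the event that $|Z_{-N}^{(j)}|>K^{N+1}M^N$ and
$\mu_{-p}\le M$ for $0\le p<N$. It is independent of $\sigma_{-N}^{(j)}$, and its
probability is at least some $c>0$ that does not depend on $u$. If it occurs and
$\sigma_{-N}^{(j)}\ge x/K$, then $\sigma_{-N+1}^{(j)}>K^{N-1}M^Nx$. Every $i\in I$
is reached from $j$ in exactly $N-1$ steps, using loops if necessary, and each
step loses at most a factor $KM$. Hence $\sigma_0^{(i)}>Mx$ and $|X_0^{(i)}|>x$
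for all $i\in I$. So $\chi_I({\bf X}_0,u)\ge c$.
\end{proof}

To recover the behavior of the innovations, the filter should observe the
ancestors. It need not give them the correct weights. Call $g$ a \emph{pooled
filter} if each $g_t^{(i)}$ is positive, finite and $\F_{t-1}$-measurable, and
\[
g_{t+1}^{(i)}\ge K^{-1}\Bigl(g_t^{(i)}\vee\max_{k\in\An(i)}|X_t^{(k)}|\Bigr).
\]
An example that needs no knowledge of the graph is to divide all the series by
the same number $g_t$, where
\begin{equation}\label{eq:ewma}
g_{t+1}^2=b\,g_t^2+(1-b)\sum_{k=1}^N(X_t^{(k)})^2,\qquad 0<b<1 .
\end{equation}

\begin{theorem}[Pooled filters]\label{thm:pooled}
In a spillover model with (A1) and (A2), let $\widehat{\bf Z}_0$ be the residual
vector of a pooled filter. Then $\prob(|\Zh_0^{(i)}|>x)\asymp x^{-\alpha_i}$ for
all $i$. For every $I$, the residuals in $I$ are jointly extreme if and only if
the innovations in $I$ are, and $\chi_I(\widehat{\bf Z}_0,u)\to0$ if and only if
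$\chi_I({\bf Z},u)\to0$.

If ${\bf Z}$ is multivariate regularly varying with limit measure $\nu$, then so
is $\widehat{\bf Z}_0$, with limit measure $\ex\,\nu(D^{-1}\,\cdot\,)$, where $D$
is the diagonal matrix with entries $\rho_i:=\sigma_0^{(i)}/g_0^{(i)}$.
\end{theorem}

\begin{proof}
Fix $i$. Let $\Sigma_t$ and $X_t^*$ be the maxima of $\sigma_t^{(k)}$ and of
$|X_t^{(k)}|$ over $k\in\An(i)$, and put $v_t:=1\vee(\Sigma_t/g_t^{(i)})$. By
\eqref{eq:model}, $\Sigma_{t+1}\le K(\Sigma_t\vee X_t^*)\le K\mu_tX_t^*$. Hence
$v_{t+1}\le K^2(v_t\wedge\mu_t)$, and so $v_0\le K^{2n}\mu_{-n}$ for all $n\ge1$.
It follows that
\[
\prob(v_0>K^{2n}M)\le\prob(\mu>M)^n .
\]
Since $\prob(\mu>M)$ can be made arbitrarily small, $\rho_i\le v_0$ has moments of
all orders. The vector $(\rho_i)$ is positive and independent of ${\bf Z}_0$, and
\[
\min_{i\in I}\rho_i^{\alpha_i}\,\min_{i\in I}|Z_0^{(i)}|^{\alpha_i}
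\le\min_{i\in I}|\Zh_0^{(i)}|^{\alpha_i}
\le\max_{i\in I}\rho_i^{\alpha_i}\,\min_{i\in I}|Z_0^{(i)}|^{\alpha_i}.
\]
Apply Lemma \ref{lem:prod}(a),(b) with $m=1$ on the right. On the left, restrict
to an event $\{\min_i\rho_i^{\alpha_i}>c\}$ of positive probability. One-point
sets $I$ give the marginal orders, and general $I$ then give the two equivalences.

The last claim is the multivariate Breiman lemma \cite[Proposition A.1]{BDM}. It
gives this limit measure for $D{\bf Z}_0$ whenever $D$ is independent of
${\bf Z}_0$ and $\|D\|$ has a moment of order above the tail index.
\end{proof}

\section{Examples}\label{sec:examples}

In Sections \ref{sec:two}--\ref{sec:factor}, the residuals come from an arbitrary
univariate filter.

\subsection{Two assets}\label{sec:two}

\begin{corollary}\label{cor:two}
Let $N=2$ and assume (A1)--(A3). The residuals are asymptotically dependent if and
only if the innovations are, and $\beta_{ik}>\alpha_i$ for every edge $k\to i$
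with $k\ne i$. Otherwise they are asymptotically independent.
\end{corollary}

\begin{proof}
Condition (A4)(b) holds. If all the stated inequalities hold, then
$\Lambda(\pi)=\{0\}$ for every route, and the pair is linked exactly when the
innovations are asymptotically dependent. If one fails for asset $i$, then lag $1$
is critical on the dominant route to $i$. A link would then require both edges,
with $J_{12}$ and $J_{21}$ jointly extreme. This is impossible, since
$J_{12}J_{21}=1$.
\end{proof}

In Example \ref{ex:toy}, $\beta_{12}=\beta_{21}=\alpha$ by Section
\ref{sec:factor}, so the residuals are asymptotically independent.

\subsection{Student copulas}\label{sec:student}

Let $Z^{(k)}$ be Student with $\alpha_k$ degrees of freedom. Let the copula of
${\bf Z}$ be that of a non-singular multivariate Student vector ${\bf S}$ with
$\kappa\ge1$ degrees of freedom. We exclude the boundary cases
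$\alpha_i=(\kappa+1)\alpha_k$. All the innovations are jointly extreme.

Given the other components, $S^{(l)}$ is a shifted Student variable whose scale is
bounded below. Its conditional log-density is therefore uniformly Lipschitz, and
(A2) holds with $\gamma=1$. Moreover, $\xi^{(k)}$ is within constant factors of
$(1+|S^{(k)}|)^{\kappa/\alpha_k}$, and the density of
$(1+|S^{(k)}|,1+|S^{(i)}|)$ at $(y,z)$ is within constant factors of
$(y+z)^{-\kappa-2}$. Integrating over $y$, we get for a parent $k\ne i$
\[
\prob(J_{ik}>x)\asymp\int_1^\infty
\bigl(x^{\alpha_k/\kappa}z^{\alpha_k/\alpha_i}+z\bigr)^{-\kappa-1}dz
\asymp\begin{cases}
x^{-\alpha_k(1+1/\kappa)},&\alpha_i<(\kappa+1)\alpha_k,\\
x^{-\alpha_k\alpha_i/(\alpha_i-\alpha_k)},&\alpha_i>(\kappa+1)\alpha_k.
\end{cases}
\]
In the second case $\alpha_i>2\alpha_k$, so $\beta_{ik}<\alpha_i$. Thus in both
cases
\begin{equation}\label{eq:student}
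\beta_{ik}>\alpha_i\quad\text{if and only if}\quad\alpha_i<(1+1/\kappa)\,\alpha_k .
\end{equation}
For $N=2$, Corollary \ref{cor:two} says that filtering removes the asymptotic
dependence exactly when some spillover $k\to i$ has
$\alpha_i\ge(1+1/\kappa)\alpha_k$. Ordinary values such as $\kappa=6$,
$\alpha_k=4$ and $\alpha_i=5$ are enough.

Now let $N$ be arbitrary and let the graph be complete. Put
$I_0:=\{i:\alpha_i<(1+1/\kappa)\min_k\alpha_k\}$. By \eqref{eq:student}, an asset
in $I_0$ has only the critical lag $0$, while every dominant route to another
asset has the critical lag $1$. Theorem \ref{thm:main} shows that each residual in
$I_0$ is asymptotically independent of each residual outside $I_0$. So if $I_0$
does not contain every asset, the filtered market splits into two asymptotically
independent groups. Yet all the innovations are jointly extreme, and by
Proposition \ref{prop:returns} so are all the returns.

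\subsection{Factor innovations}\label{sec:factor}

Let $Z^{(k)}=\sum_fc_{kf}W_f$, with finitely many independent Student factors
$W_f$ that have $\kappa_f$ degrees of freedom. Say that $f$ loads on $k$ if
$c_{kf}\ne0$, and let $\alpha_k$ be the least $\kappa_f$ among these factors.
Suppose that every asset $k$ has a private factor, which loads on no other asset
and has $\kappa_f=\alpha_k$.

Conditions (A1)--(A4) then hold for every graph and every $I$. Condition (A1) is
clear, and (A2) follows by conditioning on all factors except the private factor
of $l$. Making the private factor of $k$ large and the others bounded shows that
$\prob(J_{ik}>x)\asymp x^{-\alpha_k}$. So $\beta_{ik}=\alpha_k$, (A4)(a) holds,
and the critical nodes are the ancestors with the heaviest tail.

It remains to check the second part of (A3). Let $k_i$, $i\in I$, be critical
nodes at lag $p$. We claim that their surprise ratios are jointly extreme if one
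factor $f$ satisfies
\begin{equation}\label{eq:factor}
\begin{gathered}
\kappa_f=\alpha_{k_i}\text{ and }c_{k_if}\ne0\text{ for all }i\in I,\\
c_{lf}=0\text{ whenever }d(l,i)<p\text{ for some }i\in I,
\end{gathered}
\end{equation}
and that otherwise $\prob(\min_iJ_{ik_i}^{\beta_i}>u)=o(1/u)$. For the first part,
make $W_f$ large and the other factors bounded. For the second, the event forces,
for each $i$, some factor loading on $k_i$ to exceed $cu^{1/\alpha_{k_i}}$ in
modulus. Outside an event of probability $o(1/u)$, one factor $f$ does this for
all $i$, it satisfies the first line of \eqref{eq:factor}, and all other factors
are smaller than $\varepsilon|W_f|$ in modulus, for any fixed $\varepsilon>0$. If
$f$ also loads on some $l$ with $d(l,i)<p$, then
$J_{ik_i}\le\xi^{(k_i)}/\xi^{(l)}$ is bounded when $\varepsilon$ is small. This
proves the claim.

Theorem \ref{thm:main} is now a combinatorial rule. We give two cases.

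\begin{corollary}\label{cor:create}
Let the innovations be independent Student variables with distinct degrees of
freedom. Two residuals are asymptotically dependent if and only if the two assets
have the same heaviest-tailed ancestor, at the same distance.
\end{corollary}

For example, if the only spillovers are $1\to2$ and $1\to3$, and asset 1 has the
heaviest tail, then residuals 2 and 3 are asymptotically dependent.

\begin{corollary}\label{cor:depth}
In the factor model above, let all factors have $\alpha$ degrees of freedom, and
let $e_i:=\max_{k\in\An(i)}d(k,i)$. Then
$\prob(|\Zh_t^{(i)}|>x)\asymp x^{-\alpha}(\log x)^{e_i}$. Residuals $i$ and $j$ are
asymptotically dependent if and only if $e_i=e_j$ and there are routes of this
length to $i$ and $j$ with the following property. For each $p=0,\dots,e_i$, some
factor loads on both nodes at lag $p$, and on no asset at distance less than $p$
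from $i$ or from $j$.
\end{corollary}

The verdict on a pair therefore depends on assets outside the pair. Add to Example
\ref{ex:toy} a third asset that has an independent Student innovation with
$\alpha$ degrees of freedom and spills over into both assets. The first two
residuals then become asymptotically dependent.

\subsection{The support of the angular measure}\label{sec:support}

The verdict on asymptotic independence does not depend on the univariate filter,
but the support of the angular measure does, even without spillovers.

Take the model of Example \ref{ex:toy} with $\varepsilon=0$ and
$Z^{(i)}=W+N_i$, where $W$ is Student, $N_1,N_2$ are standard normal, and all
three are independent. The angular measure of $(|Z^{(1)}|,|Z^{(2)}|)$ is a point
mass at the center of the simplex. Use the filter \eqref{eq:garchfilter} with
$w=\omega$ and $a=A$. If $b=B$, the residuals are the innovations. If $b>B$, then
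\[
\rho_i^2=\frac{\omega/(1-B)+A\sum_{n\ge1}B^{n-1}(X_{-n}^{(i)})^2}
{\omega/(1-b)+A\sum_{n\ge1}b^{n-1}(X_{-n}^{(i)})^2}.
\]
On return sequences with finitely many non-zero terms, this ratio takes every
value in $(0,1)$. Any finite stretch of returns has a positive conditional
density, and the remote past has geometrically small weight. So $(\rho_1,\rho_2)$
has support $[0,1]^2$. Without spillovers this univariate filter is also a pooled
filter, and Theorem \ref{thm:pooled} shows that the angular measure of the
absolute residuals has the whole simplex as its support. An arbitrarily small
overestimate of $B$ thus turns a one-point support into a full one.

\subsection{Final thoughts}

Under (A1)--(A4), repeating an analysis with several univariate GARCH-type filters
does not check a finding of asymptotic independence, since all of them lead to the
same verdict. A comparison with the pooled filter \eqref{eq:ewma} is informative,
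provided the ancestors of the assets are among the observed series.

The results have limits. For univariate filters they give orders of magnitude and
not constants, and we do not claim that the residual vector is always multivariate
regularly varying. The verdict does not depend on the size of the spillover
coefficients, but the level at which it becomes visible does. That level may be
very high when the spillover is weak or when, as in Example \ref{ex:toy}, the
effect is logarithmic. Light-tailed innovations, rolling-window filters and
exponential GARCH are not covered. When (A4) fails, Remark \ref{rem:sharp} shows
that shocks at different lags can reinforce each other, and we have no criterion
for that case.

\begin{thebibliography}{99}
\footnotesize

\bibitem{BDM} B.~Basrak, R.~A. Davis and T.~Mikosch. Regular variation of GARCH
processes. \emph{Stochastic Process. Appl.} 99 (2002), 95--115.

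\bibitem{BHK} I.~Berkes, L.~Horv\'ath and P.~Kokoszka. GARCH processes: structure
and estimation. \emph{Bernoulli} 9 (2003), 201--227.

\bibitem{Chan} N.-H. Chan, J.~Chen, X.~Chen, Y.~Fan and L.~Peng. Statistical
inference for multivariate residual copula of GARCH models. \emph{Statist. Sinica}
19 (2009), 53--70.

\bibitem{CF} X.~Chen and Y.~Fan. Estimation and model selection of semiparametric
copula-based multivariate dynamic models under copula misspecification.
\emph{J. Econometrics} 135 (2006), 125--154.

\bibitem{EOW} S.~Engelke, T.~Opitz and J.~Wadsworth. Extremal dependence of random
scale constructions. \emph{Extremes} 22 (2019), 623--666.

\bibitem{FZ} C.~Francq and J.-M. Zako\"ian. QML estimation of a class of
multivariate asymmetric GARCH models. \emph{Econometric Theory} 28 (2012),
179--206.

\bibitem{HO} M.~Hofert and W.~Oldford. Visualizing dependence in high-dimensional
data: an application to S\&P 500 constituent data. \emph{Econom. Stat.} 8 (2018),
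161--183.

\bibitem{Hoga} Y.~Hoga. Extremal dependence-based specification testing of time
series. arXiv:2108.01910.

\bibitem{JD} A.~Jan{\ss}en and H.~Drees. Joint exceedances of random products.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018), 437--465.

\bibitem{Jeantheau} T.~Jeantheau. Strong consistency of estimators for
multivariate ARCH models. \emph{Econometric Theory} 14 (1998), 70--86.

\bibitem{JM} A.~H. Jessen and T.~Mikosch. Regularly varying functions.
\emph{Publ. Inst. Math. (Beograd)} 80(94) (2006), 171--192.

\bibitem{LR} J.~Lehtomaa and S.~I. Resnick. Asymptotic independence and support
detection techniques for heavy-tailed multivariate data. arXiv:1904.00917.

\bibitem{MM} M.~Matsui and T.~Mikosch. The extremogram and the cross-extremogram
for a bivariate GARCH(1,1) process. \emph{Adv. in Appl. Probab.} 48A (2016),
217--233.

\bibitem{MF} A.~J. McNeil and R.~Frey. Estimation of tail-related risk measures
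for heteroscedastic financial time series: an extreme value approach.
\emph{J. Empirical Finance} 7 (2000), 271--300.

\bibitem{MW} S.~Mentemeier and O.~Wintenberger. Asymptotic independence ex
machina: extreme value theory for the diagonal SRE model. \emph{J. Time Series
Anal.} 43 (2022), 750--780.

\bibitem{Nelson} D.~B. Nelson. Filtering and forecasting with misspecified ARCH
models I. \emph{J. Econometrics} 52 (1992), 61--90.

\bibitem{PRT} S.-H. Poon, M.~Rockinger and J.~Tawn. Extreme value dependence in
financial markets: diagnostics, models, and financial implications. \emph{Rev.
Financ. Stud.} 17 (2004), 581--610.

\bibitem{Starica} C.~St\u{a}ric\u{a}. Multivariate extremes for models with
constant conditional correlations. \emph{J. Empirical Finance} 6 (1999), 515--553.

\bibitem{WR} T.~Wang and S.~I. Resnick. Distinguishing forms of asymptotic
dependence in heavy tailed data. \emph{Statist. Sinica},
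doi:10.5705/ss.202024.0196.

\end{thebibliography}

\end{document}
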